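# The Sample Complexity of Self-Supervised Image Reconstruction Beyond the Mean-Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks for image reconstruction can be trained from pairs of noisy or undersampled measurements, and under the mean-squared error this costs only a moderate number of extra examples. In this work, we ask which other losses can be optimized without clean images, and at what cost. For Gaussian denoising, we determine the minimax excess risk of every patch-wise loss with bounded differences. With $N$ pairs, it is of order $1/\sqrt{\log N}$ for the $\ell_1$ loss and $\exp(-\Theta(\sqrt{\log N}))$ for SSIM, and it is polynomial in $N$ exactly for Gaussian blurs of bounded losses. For compressive sensing, we construct an unbiased self-supervised version of any image-domain loss and prove the same dichotomy. Finally, no distribution of Fourier masks that omits a constant fraction of the frequencies gives better than a polylogarithmic rate for the $\ell_1$ loss.

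## 1 Introduction

Neural networks for denoising and accelerated magnetic resonance imaging (MRI) are usually trained on clean target images, which can be hard to acquire. Noise2noise training [Leh18] replaces the clean target with a second measurement. Klug, Atik, and Heckel [KAH23] quantified the price of doing so under the mean-squared error (MSE). They showed for a linear denoiser that the convergence rate is unchanged, and they observed a vanishing gap to supervised training for networks.

However, the MSE is often not the loss of interest. The $\ell_1$ loss and the structural similarity index (SSIM) [Wan04] are standard for training and evaluation [Zha17]. Klug et al. name the free choice of loss as an advantage of supervised training that their results do not capture. Inserting a noisy target into such a loss introduces a bias [TM25, Sha26], but a better self-supervised loss, or a different algorithm, might remove it.

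In this paper, we ask which losses can be optimized from measurements alone, and how many examples this takes. Our contributions are:

- **Sample complexity of denoising with a general loss.** We give one formula for the minimax excess risk, in terms of how well band-limited functions approximate the loss. For the $\ell_1$ loss, excess risk $\epsilon$ takes $\exp(\Theta(1/\epsilon^2))$ noisy pairs, while $O(1/\epsilon^2)$ clean examples suffice. For SSIM the cost is quasi-polynomial, and we find the constant in the exponent.

- **Sample complexity of compressive sensing with a general loss.** We extend the weighted loss of [KAH23] to image-domain losses, with a variance bound that does not depend on the image size. A lower bound shows that random undersampling limits learning as Gaussian noise does, although the measurements are noiseless.

- **Limits of mask design.** For the $\ell_1$ loss, the rate is at best polylogarithmic for every estimator and every mask distribution, even if each scan contains 99% of the frequencies. In contrast, three non-Fourier target measurements per image give the supervised rate.

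Together, these results show that the cost of self-supervision is set by the smoothness of the loss, and ranges from a constant factor to an exponential.

**Related work.** The theory of self-supervised reconstruction concentrates on the MSE; see the survey [TD26]. Unbiased estimates are also known for Bregman losses [Efr04] and for losses that are sums over k-space [Wan23]. Tinits and Mann [TM25] bound the bias caused by nonlinear functions of a noisy target, and Shang et al. [Sha26] note that noise2noise with the $\ell_1$ loss learns the median of a blurred posterior. To our knowledge, the best achievable rates for general losses were not known for either problem.

Our denoising analysis builds on classical ideas. Losses can be corrected by inverting the noise [Ste89, RW18], Gaussian deconvolution has logarithmic rates [Fan91], and approximation theory governs the estimation of nonsmooth functionals [LNS99, CL11, PW19]. Those results suggest a logarithmic rate for the $\ell_1$ loss; Theorem 1 covers general losses and arbitrary networks.

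That aliasing resembles noise is a familiar heuristic [LDP07], which we turn into a lower bound using a method of Bourgain and Tzafriri [BT91, Tro08]. For linear prediction from few observed attributes, a separation between the squared and the absolute loss appears in [BHK16].

## 2 Background on self-supervised learning with general loss functions

We view an image as a real vector, $x\in\mathbb R^n$ for denoising and $x\in\mathbb C^n=\mathbb R^{2n}$ for compressive sensing. It is partitioned into $J\ge2$ patches $x_1,\dots,x_J\in\mathbb R^w$ of fixed size $w$. An estimator $f$ maps a measurement $y$ to an image with entries in $[-1,1]$, and its risk is
$$R(f)=\mathbb E\,\frac1J\sum_{t=1}^J\ell(f(y)_t,x_t).$$
Comparisons of estimators involve only the differences $D_{aa'}(u)=\ell(a,u)-\ell(a',u)$. We assume that $\ell$ is continuous and that these differences are uniformly bounded and not all constant.

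Our first example is the $\ell_1$ loss, with $w=1$ and $\ell(a,u)=|a-u|$. Our second is $\ell=1-\mathrm{SSIM}$. Writing $u_1$ for the component of a patch along the constant unit vector and $u_\perp$ for the remainder,
$$\mathrm{SSIM}(a,u)=\frac{2a_1u_1+wC_1}{a_1^2+u_1^2+wC_1}\cdot\frac{2\langle a_\perp,u_\perp\rangle+wC_2}{\|a_\perp\|^2+\|u_\perp\|^2+wC_2},$$
with the usual constants $0<C_1\le C_2$.

A model is a set $\mathcal F$ of at most $K\ge2$ estimators, for example a network with finite-precision weights. A learning algorithm sees $N$ independent pairs $(y,y')$ of input and target measurements and returns $\hat f\in\mathcal F$. We study the minimax excess risk
$$\mathcal E(N)=\sup_{|\mathcal F|\le K}\ \inf_{\hat f}\ \sup_{P}\ \Big\{\mathbb E R(\hat f)-\min_{f\in\mathcal F}R(f)\Big\},$$
where $P$ is the signal distribution. We write $N_1=N/\log K$. With clean targets, empirical risk minimization has excess risk $O(N_1^{-1/2})$ for every loss.

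For $\omega>0$, let $B_\omega$ be the bounded continuous functions on $\mathbb R^w$ whose Fourier transform is supported in the closed ball of radius $\omega$, and let $B_0=\{0\}$. Our results depend on the loss through the approximation error
$$T(\omega)=\sup_{a,a'}\ \inf_{g\in B_\omega}\|D_{aa'}-g\|_\infty .$$

Let $\phi_s$ be the density of $\mathcal N(0,s^2I)$. The *resolution* $s_\ell$ of the loss is the supremum of all $s\ge0$ such that $D_{aa'}=\phi_s*\tilde D_{aa'}$ for a uniformly bounded family $\tilde D_{aa'}$. It is the target noise level up to which the loss has a bounded, unbiased self-supervised version.

Throughout, $c,C>0$ are constants that may depend on the loss and on the noise and sampling parameters, but not on $n$, $N$, or $K$.

## 3 Minimax theory for self-supervised denoising

**Setup.** We observe $y=x+z$ and $y'=x+e$, where $z\sim\mathcal N(0,\sigma_z^2I)$ and $e\sim\mathcal N(0,\sigma_e^2I)$ are independent and have known positive variances. The signal distribution is arbitrary. Let
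$$\tau^{-2}=\sigma_z^{-2}+\sigma_e^{-2},\qquad \bar y=\tau^2\big(y/\sigma_z^2+y'/\sigma_e^2\big).$$
The average $\bar y\sim\mathcal N(x,\tau^2I)$ is a sufficient statistic for $x$. Define
$$\Psi(N)=\sup_{\omega,\xi\ge0}\ T(\omega)\,e^{-\sigma_z^2\xi^2/2}\,\min\Big\{1,\ N^{-1/2}e^{\tau^2(\omega+\xi)^2/2}\Big\}.\tag{1}$$

**Theorem 1.** *For every $\delta\in(0,1)$ there are constants $c,C$ such that*
$$c\,\Psi\big((nN)^{1+\delta}\big)\le\mathcal E(N)\le C\,\Psi\big(N_1^{1-\delta}\big).$$
*The upper bound is attained by minimizing a self-supervised loss over the training set.*

The proof is in Appendix B. In (1), $\omega$ is a frequency of the loss as a function of the pixel values. The network output can oscillate in its input with a further frequency $\xi$, which the input noise damps. The training data resolve the combined frequency only up to $\sqrt{\log N}/\tau$.

**Corollary 1.** *Fix $n$ and $K$, and let $N\to\infty$.*

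1. *For the $\ell_1$ loss, $\mathcal E(N)=\Theta(1/\sqrt{\log N})$.*
2. *For SSIM, $\mathcal E(N)=\exp\big(-(1+o(1))\sqrt{wC_1\log N}/\tau\big)$.*
3. *For every loss,*
$$\liminf_{N\to\infty}\frac{-\log\mathcal E(N)}{\log N}=\frac12\min\Big\{1,\ \frac{\sigma_z^{-2}+\sigma_e^{-2}}{\sigma_z^{-2}+s_\ell^{-2}}\Big\},$$
*where the right side is zero if $s_\ell=0$.*

**Discussion.** The corollary is proved in Appendix C. By part 3, self-supervised training keeps the supervised exponent $1/2$ exactly when $\sigma_e\le s_\ell$, and it has a polynomial rate exactly when $s_\ell>0$. Both the $\ell_1$ loss and SSIM have resolution zero, but SSIM is much cheaper to optimize.

## 4 Minimax theory for self-supervised compressive sensing

**Setup.** We observe $y=MFx$ and $y'=M'Fx$ together with the masks, where $F$ is the unitary discrete Fourier transform of length $n$. The masks select sets $S$ and $S'$ of frequencies. In this section, each frequency belongs to $S$ with probability $p$ and to $S'$ with probability $q$, all independently, where $p,q\in(0,1)$. A frequency is thus acquired with probability $\mu=p+q-pq$.

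Aliasing grows with the signal energy, so we assume that
$$\|x-x_0\|^2\le n\sigma_x^2\tag{2}$$
for a known reference image $x_0$. The outer supremum in $\mathcal E(N)$ now includes $x_0$. We set $\tau_q^2=\sigma_x^2(1-q)/q$ and define $\tau_\mu$ likewise.

**An unbiased loss.** Fix a patch $t$. Let $v_j\in\mathbb R^w$ be the contribution of frequency $j$ of $x-x_0$ to this patch, so that $x_t=x_{0,t}+\sum_jv_j$. The target reveals $v_j$ for $j\in S'$. For a function $g$ on $\mathbb R^w$, such as $g=\ell(f(y)_t,\cdot)$, we can therefore compute
$$g_{\rm SS}=\sum_{I\subseteq S'}\Big(\frac1q\Big)^{|I|}\Big(1-\frac1q\Big)^{|S'\setminus I|}\,g\Big(x_{0,t}+\sum_{j\in I}v_j\Big).\tag{3}$$

**Proposition 1.** *For every $g$, we have $\mathbb E_{M'}\,g_{\rm SS}=g(x_t)$. If $g\in B_\omega$ and (2) holds, then*
$$\mathbb E_{M'}|g_{\rm SS}|^2\le\|g\|_\infty^2\,e^{w\tau_q^2\omega^2}.$$

For a complex exponential $g$, the sum (3) factors into a product over the measured frequencies. For the squared error with $x_0=f(y)$, summing (3) over the patches gives $\|M'Ff(y)-y'\|^2/q$, which is the loss of [KAH23].

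**Theorem 2.** *If $N_1>1$, then*
$$\mathcal E(N)\le C\,T\Big(\frac{\sqrt{\log N_1}}{\sqrt{8w}\,\tau_q}\Big)+CN_1^{-1/4}.$$
*If $n\ge C$ and $\log N\le n^{1/10}$, then*
$$\mathcal E(N)\ge c\,T\Big(\frac{16\sqrt{\log(nN)}}{\tau_\mu}\Big)-\frac1N .$$

**Discussion.** Both results are proved in Appendix D. Some upper limit on $N$ is necessary, since a scan is fully sampled with probability $\mu^n$.

For $(\log N)^{10}\le n\le N$, the bounds on $T$ in Appendix C give the same picture as for denoising. The rate is $\Theta(1/\sqrt{\log N})$ for the $\ell_1$ loss and $\exp(-\Theta(\sqrt{\log N}))$ for SSIM, and it is polynomial exactly when $s_\ell>0$.

## 5 Lower bounds for arbitrary estimators and masks

So far, the algorithm had to return a member of the model, and the frequencies were sampled independently. One might hope to do better with a larger network, or with equispaced, variable-density, or optimized masks. For the $\ell_1$ loss, neither gives a polynomial rate.

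In this section estimators may take any real values, and $R^*$ is the smallest risk of any estimator.

**Theorem 3.** *Consider the $\ell_1$ loss. In each setting below there are two signal distributions such that every algorithm with $N$ training pairs has $\mathbb ER(\hat f)-R^*\ge\epsilon$ for one of them.*

1. *For denoising, and for compressive sensing under the conditions of the lower bound in Theorem 2, this holds with $\epsilon=c/\sqrt{\log(nN)}$.*
2. *Let $(S,S')$ have any joint distribution, independent of the image, with $|S\cup S'|\le\mu n$ for some $\mu<1$. Then it holds with*
$$\epsilon=(\log(nN))^{-C}$$
*for all $N\ge1$ and $n\ge C$, where $C$ depends only on $\mu$. The signals have entries in $[-1,1]$.*

**Discussion.** The proof is in Appendix E. For part 2, we put a fine ripple on the distribution of a sparse set of pixels. A mask can detect the ripple only if it nearly determines some signed sum of these pixels. The corresponding integer polynomial would then be tiny at all unmeasured frequencies. This is impossible, because the product of its values over almost all frequencies is a nonzero integer.

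The obstacle comes from the Fourier structure. Suppose instead that the target consists of three measurements $\langle b_i,x\rangle$, where the $b_i$ have independent standard Cauchy entries. By the Cauchy sketch [Ind06, LHC07],
$$(\sqrt3/2)^3\prod_{i=1}^3|\langle b_i,f(y)-x\rangle|^{1/3}$$
has mean $\|f(y)-x\|_1$ and second moment $\frac{27}{8}\|f(y)-x\|_1^2$. For bounded signals, Fact 1 below then gives the supervised rate $N_1^{-1/2}$.

## 6 Conclusion

We characterized the losses that can be optimized from pairs of measurements. Polynomial rates hold exactly for Gaussian blurs of bounded losses. The cost is quasi-polynomial for SSIM and exponential for the $\ell_1$ loss, and no choice of Fourier masks makes the latter polynomial.

These are worst-case statements, and natural images may be easier. Theorems 1 and 2 do not confine pixel values to an interval, and such a constraint can change the precise rates. Our lower bounds use disjoint patches, while the upper bounds also hold for overlapping ones. We have not tested the proposed losses experimentally.

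## A Auxiliary results

We write $\|\nu\|$ for the total variation norm of a measure. Fix a real even function $\psi$ on $\mathbb R^w$ with $|\psi(u)|\le Ce^{-\sqrt{\|u\|}}$ whose Fourier transform equals one near the closed unit ball and vanishes outside the ball of radius two [Ing34]. Let $\psi_\omega(u)=\omega^w\psi(\omega u)$. Convolution with $\psi_\omega$ fixes $B_\omega$ and maps bounded functions into $B_{2\omega}$.

**Lemma 1.** *For each $s>0$ there is a $C$ such that the following hold for all $\rho\ge0$.*

*(i) There is an integrable $g$, with Fourier support in the open ball of radius $\rho$, such that $\|\phi_s-g\|_1\le Ce^{-s^2(\rho-2)_+^2/2}$. Hence, if $\hat\nu$ vanishes on this ball, then*
$$\|\nu*\phi_s\|_1\le C\|\nu\|e^{-s^2(\rho-2)_+^2/2}.$$

*(ii) Every $g\in B_\rho$ equals $\phi_s*\tilde g$ for some $\tilde g$ with $\|\tilde g\|_\infty\le Ce^{s^2(\rho+2)^2/2}\|g\|_\infty$.*

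*Proof.* For (i), take $g=0$ if $\rho\le2$. Otherwise take $\hat g=\chi\hat\phi_s$, where the smooth radial cutoff $\chi$ falls from one to zero between radii $\rho-1$ and $\rho-1/2$. For (ii), convolve $g$ with the function whose transform is $\chi/\hat\phi_s$, where $\chi$ now falls between $\rho+1/2$ and $\rho+1$.

By Cauchy–Schwarz and Plancherel, the $L^1$ norm of a function is at most a constant times the Sobolev $H^w$ norm of its transform. This gives the bounds $e^{-s^2(\rho-1)^2/2}$ and $e^{s^2(\rho+1)^2/2}$ up to polynomials in $\rho$, which the shift by one absorbs. ∎

We also use two standard facts.

**Fact 1.** Suppose that, for each $f\in\mathcal F$, a training pair yields a number whose mean is within $b$ of $R(f)-R(0)$ and whose second moment is at most $V^2$. Then $\mathcal E(N)\le2b+CV/\sqrt{N_1}$.

To see this, clip the numbers at $\pm V\sqrt{N_1}$ and minimize their average. Clipping adds bias at most $V/\sqrt{N_1}$, and Bernstein's inequality bounds the expected largest deviation over $\mathcal F$ by $CV/\sqrt{N_1}$.

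**Fact 2.** Let $U$ be a set of patches of even size, split into halves. Define one signal distribution by drawing the patches of the first half independently from $P_+$ and those of the second half from $P_-$. Define another by exchanging the halves, leaving the other patches unchanged. Suppose the two training sets are within total variation distance $1/2$. If two patch-wise rules have expected losses that differ by $G(u)$ at patch value $u$, then
$$\mathcal E(N)\ge\frac{|U|}{8J}\Big|\int G\,d(P_+-P_-)\Big|.$$

To see this, let $\mathcal F$ consist of the two estimators that use one rule on each half and output zero elsewhere. Their risk difference is $\pm\frac{|U|}{2J}\int G\,d(P_+-P_-)$, with opposite signs under the two distributions. Under one of them, any algorithm picks the worse estimator with probability at least $1/4$.

## B Proof of Theorem 1 in Section 3

Both bounds use the same frequency decomposition. Let $m=\lceil10/\delta\rceil$ and, for a cutoff $\Omega$ chosen below, let $h=\Omega/m$.

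Fix finitely many nonzero smooth functions $\chi_\alpha$, each with support of diameter less than one, that sum to one on the ball of radius $m+1$. Add $\chi_\infty=1-\sum_\alpha\chi_\alpha$, and define measures $\Delta_\alpha$ by $\hat\Delta_\alpha=\chi_\alpha(\cdot/h)$. They sum to the point mass at zero. Their number and their norms depend only on $m$ and $w$.

### B.1 Upper bound

Let $\Omega=\sqrt{(\log N_1)_+}/\tau$. If $h<2$, then $N_1$ is bounded and the claim is trivial, so assume $h\ge2$.

Set $\rho_\alpha=(\operatorname{dist}(0,\operatorname{supp}\hat\Delta_\alpha)-h)_+$. Then $\rho_\infty\ge\Omega$, and for $\alpha\ne\infty$ the support of $\hat\Delta_\alpha$ lies within radius $\rho_\alpha+2h$. Convolution with $\Delta_\alpha$ annihilates $B_{\rho_\alpha}$. Together with Lemma 1(i), this gives
$$\|\Delta_\alpha*D_{aa'}\|_\infty\le CT(\rho_\alpha),\qquad\|\Delta_\beta*\phi_{\sigma_z}\|_1\le Ce^{-\sigma_z^2\rho_\beta^2/2}.$$

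Fix $f$ and a patch $t$, and condition on $x$ and on the other patches of $y$. Let $a(v)$ be the output of $f$ on patch $t$ when $y_t$ is replaced by $v$. The conditional expectation of $\ell(f(y)_t,x_t)-\ell(0,x_t)$ is $G(x_t)$, where
$$G(u)=\int D_{a(v),0}(u)\,\phi_{\sigma_z}(u-v)\,dv.$$
The function $G$ is known to the algorithm. It is the sum of the functions
$$G_{\alpha\beta}(u)=\int(\Delta_\alpha*D_{a(v),0})(u)\,(\Delta_\beta*\phi_{\sigma_z})(u-v)\,dv,$$
which satisfy
$$\|G_{\alpha\beta}\|_\infty\le CT(\rho_\alpha)e^{-\sigma_z^2\rho_\beta^2/2}.\tag{4}$$
Write $r=\rho_\alpha+\rho_\beta$, and distinguish two cases.

**Terms with $r>\Omega-5h$.** Here $\tau^2r^2\ge(1-\delta)\log N_1$. By (1), the right side of (4) is at most $C\Psi(N_1^{1-\delta})$. We discard these terms.

**Terms with $r\le\Omega-5h$.** Here $G_{\alpha\beta}\in B_{r+4h}$. By Lemma 1(ii), $G_{\alpha\beta}=\phi_\tau*\tilde G_{\alpha\beta}$ with
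$$\|\tilde G_{\alpha\beta}\|_\infty\le Ce^{\tau^2(r+5h)^2/2}\|G_{\alpha\beta}\|_\infty.$$
Since $(r+5h)^2-r^2\le10h\Omega$, we have
$$\tau^2(r+5h)^2\le\min\{\log N_1,\ \tau^2r^2+\delta\log N_1\}.$$
Hence $\|\tilde G_{\alpha\beta}\|_\infty\le C\sqrt{N_1}\,\Psi(N_1^{1-\delta})$.

The self-supervised loss is the real part of $\sum\tilde G_{\alpha\beta}(\bar y_t)$, summed over the second case and averaged over $t$. Conditionally, $\bar y_t\sim\mathcal N(x_t,\tau^2I)$, so only the discarded terms contribute bias. Fact 1 concludes the proof.

### B.2 Lower bound

Let $N_2=(nN)^{1+\delta}$ and $\Omega=\sqrt{\log N_2}/\tau$. Choose $\omega,\xi$ that attain at least half of the supremum $\Psi(N_2)$. By monotonicity, we may assume $r=\omega+\xi\le\Omega$. Suppose first that $h\ge2$ and $r>4h$.

**A high-frequency perturbation.** Choose $D=D_{aa'}$ at distance at least $T(\omega)/2$ from $B_\omega$. The terms $\Delta_\alpha*D$ for which $\hat\Delta_\alpha$ is supported within radius $\omega$ sum to an element of $B_\omega$. Thus some other term satisfies $|(\Delta_\alpha*D)(u_0)|\ge cT(\omega)$ at a point $u_0$.

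If $\alpha=\infty$, set $\zeta=0$. Otherwise, pick a point of norm larger than $\omega$ in $\operatorname{supp}\hat\Delta_\alpha$, and let $\zeta$ be the vector of length $\xi$ in its direction. Define a measure $\nu$ by
$$\int g\,d\nu=\big(\Delta_\alpha*(ge^{-i\langle\zeta,\cdot\rangle})\big)(u_0).$$
Then $\|\nu\|\le C$, the transform $\hat\nu$ vanishes within radius $r-h$, and $|\int De^{i\langle\zeta,\cdot\rangle}d\nu|\ge cT(\omega)$.

**Two rules.** Let $b_\varphi(v)=\operatorname{sign}\cos(\langle\zeta,v\rangle-\varphi)$, so that
$$e^{i\langle\zeta,v\rangle}=\frac14\int_0^{2\pi}b_\varphi(v)e^{i\varphi}\,d\varphi.$$
Convolve this identity with $\phi_{\sigma_z}$, multiply by $D$, and integrate against $\nu$. It follows that, for some $\varphi$, the function $G=D\cdot(b_\varphi*\phi_{\sigma_z})$ satisfies
$$\Big|\int G\,d\nu\Big|\ge cT(\omega)e^{-\sigma_z^2\xi^2/2}.\tag{5}$$
This $G$ is the difference in expected loss between the rule that outputs $a$ if $b_\varphi(y_t)=1$ and $a'$ otherwise, and the opposite rule.

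After passing to the real or imaginary part and normalizing, we may assume that $\nu$ is real with $\|\nu\|=1$. Its total mass is $\hat\nu(0)=0$.

**Two distributions.** Let $\nu_1=\nu*\phi_{\tau\sqrt{1-1/m}}$ and $\eta=\|\nu_1\|\in(0,1]$. For $0<\epsilon\le1/2$, define the probability measures
$$P_\pm=\frac12|\nu|+\frac1{2\eta}|\nu_1|\pm\epsilon\nu.$$
Let $p_0$ be the average of the two densities $P_\pm*\phi_\tau$. Since $\phi_{\tau/\sqrt m}\le m^{w/2}\phi_\tau$,
$$|\nu*\phi_\tau|=|\nu_1*\phi_{\tau/\sqrt m}|\le m^{w/2}|\nu_1|*\phi_\tau\le C\eta p_0.$$
The squared Hellinger distance between the two densities is therefore at most $C\epsilon^2\eta^2$. The training set contains at most $nN$ patches, and $\bar y$ is sufficient. Hence Fact 2 applies with $|U|=2\lfloor J/2\rfloor$ and $\epsilon=c\min\{1,1/(\eta\sqrt{nN})\}$, giving
$$\mathcal E(N)\ge c\min\Big\{1,\frac1{\eta\sqrt{nN}}\Big\}\Big|\int G\,d\nu\Big|.\tag{6}$$

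By Lemma 1(i),
$$\eta\le Ce^{-(1-1/m)\tau^2(r-2h)^2/2}\le Ce^{-\tau^2r^2/2}N_2^{5/(2m)}.$$
Moreover, $nN\le N_2^{1-5/m}$. Inserting these bounds and (5) into (6) yields $\mathcal E(N)\ge c\Psi(N_2)$.

**The remaining case.** If $h<2$ or $r\le4h$, then $\Psi(N_2)\le C/\sqrt{nN}$. Take a nonconstant $G=D_{aa'}$, two points with $G(u)\ne G(u')$, and $\nu=(\delta_u-\delta_{u'})/2$. Then (6) with $\eta\le1$ gives the claim. ∎

## C Proof of Corollary 1 in Section 3

By Theorem 1, it suffices to evaluate $\Psi(N)$ and, for parts 2 and 3, to let $\delta\to0$. Put $\Omega=\sqrt{\log N}/\tau$, and note that $\Psi(N)\ge\max\{T(\Omega),cN^{-1/2}\}$.

**The $\ell_1$ loss.** The differences are 2-Lipschitz, so convolution with $\psi_{\omega/2}$ gives $T(\omega)\le C/\omega$. The space $B_1$ is closed and consists of smooth functions, so $|u+1|-|u-1|$ has positive distance from it. Rescaling gives $T(\omega)\ge c/\omega$ for $\omega\ge1$.

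In (1), the terms with $\omega\ge\Omega/4$ are at most $C/\Omega$. All other terms have $\xi\ge\Omega/4$ or $\omega+\xi\le\Omega/2$, and are at most $CN^{-c}$.

**SSIM.** Let $\kappa=\sqrt{wC_1}$ and $\kappa'<\kappa$. The differences are holomorphic and uniformly bounded on $\{\|\operatorname{Im}u\|\le\kappa'\}$, because the real part of each denominator is at least $\kappa^2-\kappa'^2$ plus the squared norm of the real part of its variable.

Take a smooth, compactly supported partition of unity $\sum_{\alpha\in\mathbb Z^w}\hat\Delta(\cdot-\alpha)=1$. The piece of $D$ at frequency $\alpha\neq0$ is $\int\Delta(v)e^{i\langle\alpha,v\rangle}D(u-v)\,dv$. Shifting $v$ by $i\kappa'\alpha/\|\alpha\|$ bounds it by $Ce^{-\kappa'\|\alpha\|}$. Summing over the pieces not contained in $B_\omega$ shows that $T(\omega)\le Ce^{-\kappa'\omega}$ for every $\kappa'<\kappa$.

Conversely, let $a$ be a nonzero constant patch. On the line $u_\perp=0$,
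$$D_{a0}(u)=\frac{\kappa^2}{u_1^2+\kappa^2}-\frac{2a_1u_1+\kappa^2}{u_1^2+a_1^2+\kappa^2}.$$
Its Fourier transform at $\lambda\to\infty$ is $(1+o(1))\pi\kappa e^{-\kappa\lambda}$. Test it against a modulated copy of a fixed Schwartz function, with nonnegative transform supported in $[\omega+1,\omega+2]$. This test annihilates restrictions of functions in $B_\omega$ to the line, so $T(\omega)\ge ce^{-\kappa\omega}$.

Finally, a term of (1) with $r=\omega+\xi\le\Omega$ is at most $C\exp(-\kappa'r-\tau^2(\Omega^2-r^2)/2)$. The exponent is convex in $r$, so $\Psi(N)\le C\max\{e^{-\kappa'\Omega},N^{-1/2}\}$. Letting $\kappa'\to\kappa$ proves part 2.

**General losses.** We first show that $s_\ell$ is the supremum of all $s$ such that
$$T(\omega)\le Ce^{-s^2\omega^2/2}\quad\text{for all }\omega.\tag{7}$$
For $s<s_\ell$, (7) follows from Lemma 1(i) at a noise level between $s$ and $s_\ell$. Conversely, assume (7), and choose $g_j\in B_j$ with $\|D-g_j\|_\infty\le2Ce^{-s^2j^2/2}$. Applying Lemma 1(ii) to $g_{j+1}-g_j$ at any level below $s$ gives a uniformly convergent series. Thus $s_\ell\ge s$.

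Let $v=(s^{-2}+\sigma_z^{-2})^{-1}$. Then $s^2\omega^2+\sigma_z^2\xi^2\ge v(\omega+\xi)^2$, with equality for $\xi=\omega s^2/\sigma_z^2$. For $s<s_\ell$, this gives
$$\Psi(N)\le CN^{-\frac12\min\{1,v/\tau^2\}}.$$
For $s>s_\ell$, there are arbitrarily large $\omega$ with $T(\omega)\ge e^{-s^2\omega^2/2}$. Choosing $\xi$ for equality and $N=e^{\tau^2(\omega+\xi)^2}$ gives $\Psi(N)\ge N^{-v/(2\tau^2)}$. Letting $s\to s_\ell$ proves part 3. ∎

## D Proofs for Section 4

### D.1 Proof of Proposition 1

Let $(V_jg)(u)=g(u+v_j)$, and let $m_j$ indicate $j\in S'$. Expanding the product shows that
$$g_{\rm SS}=\Big[\prod_j\Big(I+\frac{m_j}q(V_j-I)\Big)g\Big](x_{0,t})=\Big[\prod_j\Big(I+\frac{m_j-q}q(I-V_j^{-1})\Big)g\Big](x_t).$$
For the second equality, we factored out $\prod_jV_j$. The variables $(m_j-q)/q$ are independent and centered, with variance $(1-q)/q$. This proves unbiasedness, and it makes the terms in the expansion of the last product orthogonal.

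For $g\in B_\omega$, Bernstein's inequality for band-limited functions gives $\|(I-V_j^{-1})g\|_\infty\le\omega\|v_j\|\|g\|_\infty$. This can be iterated, since $B_\omega$ is shift invariant. Therefore
$$\mathbb E|g_{\rm SS}|^2\le\|g\|_\infty^2\prod_j\Big(1+\frac{1-q}q\,\omega^2\|v_j\|^2\Big).$$
The entries of $F$ have modulus $n^{-1/2}$, so $\sum_j\|v_j\|^2\le w\|x-x_0\|^2/n\le w\sigma_x^2$. ∎

### D.2 Upper bound in Theorem 2

Let $\omega=\sqrt{\log N_1}/(\sqrt{8w}\,\tau_q)$. Conditionally on $(x,y)$, apply Proposition 1 to $g=\psi_\omega*D_{f(y)_t,0}\in B_{2\omega}$, and average over $t$. The bias is at most $CT(\omega)$. The second moment is at most $Ce^{4w\tau_q^2\omega^2}=C\sqrt{N_1}$. Fact 1 gives the bound. ∎

### D.3 Lower bound in Theorem 2

We show that aliasing from a Gaussian background acts as noise on a constant fraction of the patches. Let $L=\lceil\log(nN)\rceil$ and $\rho=8\sqrt{\log(nN)}/\tau_\mu$. Here $o(1/N)$ refers to $n\to\infty$, uniformly over $\log N\le n^{1/10}$.

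**Lemma 2.** *There is a set $U$ of patches, of even size at least $cJ$, with the following property. Let $P_\pm$ be distributions whose Fourier transforms agree within radius $\rho$, and suppose that $\int e^{\sqrt{\rho\|u-u_0\|}/2}\,dP_\pm\le C$ for some $u_0$.*

*Draw each patch in $U$ independently from $P_+$ or $P_-$, according to a fixed assignment. Draw the other coordinates independently from $\mathcal N(0,\sigma_x^2/4)$. Then:*

*(i) Changing the assignment changes the law of a training pair by $o(1/N)$ in total variation.*

*(ii) Condition (2) fails with probability $o(1/N)$, where $x_0$ equals $u_0$ on each patch in $U$ and zero elsewhere.*

*Proof.* **Choice of $U$.** We use the extrapolation method of [BT91]. Let $\Pi$ be the projection onto the frequencies in $S\cup S'$, viewed as a real $2n\times2n$ matrix, and let $A=\Pi-\mu I$. By Hoeffding's inequality, all entries of $A$ have modulus at most $n^{-2/5}$, except with probability $o(1/N)$. Fix such a mask.

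Select each patch independently with probability $\theta$, and let $Q$ project onto the selected coordinates. With $r=2L$, the function
$$H(\theta)=\mathbb E\operatorname{tr}(QAQ)^r$$
is a polynomial of degree at most $r$, with $0\le H\le2n$ on $[0,1]$. For $\theta\le\theta_0=1/(2n)$, the number $X$ of selected patches has $\mathbb EX^r\le r^r$. Since $\|QAQ\|_F\le wXn^{-2/5}$, we get, for large $n$,
$$H(\theta)\le(wrn^{-2/5})^r\le\theta_0^{r/4}.$$

A polynomial of degree $r$ bounded by one on $[0,1]$ has coefficients of modulus at most $e^{2r}$. This is Markov's bound [Tro08, Proposition 14] after substituting $\theta=t^2$. Applying it on $[0,1]$ and on $[0,\theta_0]$ bounds the $k$-th coefficient of $H$ by $e^{2r}\min\{2n,\theta_0^{r/4-k}\}$. Thus, for $\theta\ge\theta_0$,
$$H(\theta)\le2n(e^3\theta^{1/4})^r.$$

Define $\lambda\in(\mu,1)$ by $(1-\lambda)/\lambda=(1-\mu)/(2\mu)$, and choose the constant $\theta$ by $e^4\theta^{1/4}=\lambda-\mu$. Then $\|QAQ\|>\lambda-\mu$ has probability at most $2ne^{-r}=o(1/N)$.

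By averaging, there is a fixed $U$ of size at least $\theta J/2+1$ such that $\|Q\Pi Q\|\le\lambda$, except with probability $o(1/N)$ over the masks. Deleting a patch if necessary makes $|U|$ even.

**Proof of (i).** If $\|Q\Pi Q\|\le\lambda$, then $\Pi Q\Pi\preceq\lambda\Pi$. The background contributes to $\Pi x$ a Gaussian vector with covariance
$$\frac{\sigma_x^2}4(\Pi-\Pi Q\Pi)\succeq\frac{\tau_\mu^2}8\,\Pi Q\Pi.$$
Hence $\Pi x$ can be generated in three steps: add $\mathcal N(0,\tau_\mu^2I/8)$ noise to the patches in $U$, apply $\Pi Q$, and add independent Gaussian noise. By Lemma 1(i), the two laws of a noisy patch differ by at most $C(nN)^{-3}$. Summing over the patches proves (i).

**Proof of (ii).** The background has energy at most $3n\sigma_x^2/4$, except with probability $e^{-cn}$. Each patch in $U$ has $\|x_t-u_0\|\le36L^2/\rho$, except with probability $Ce^{-3L}$. The squared distances, truncated at this level, are at most $CL^3$ and have mean $O(\rho^{-2})=o(1)$. By Hoeffding's inequality, their sum exceeds $n\sigma_x^2/4$ with probability at most $e^{-cn/L^6}$. The exceptional probabilities add up to $o(1/N)$. ∎

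To prove the lower bound, choose $D=D_{aa'}$ and $u_0$ with $|(D-\psi_\rho*D)(u_0)|\ge T(2\rho)/2$. The transform of $\nu=\delta_{u_0}-\psi_\rho(u_0-\cdot)$ vanishes within radius $\rho$. Let $P_\pm$ be the normalized positive and negative parts of $\nu$. They satisfy the assumptions of Lemma 2, and
$$\Big|\int D\,d(P_+-P_-)\Big|\ge cT(2\rho).$$
Now apply the argument of Fact 2 with the constant rules $a$ and $a'$, after conditioning both signal distributions on (2). The conditioning changes the laws of the training sets by $o(1)$ and the risk differences by $o(1/N)$. ∎

## E Proof of Theorem 3 in Section 5

### E.1 Denoising and independent masks

Let $\rho$ be as in Lemma 2 for compressive sensing, and a large constant times $\sqrt{\log(nN)}$ for denoising. Put $d=c/\rho$ and $g=\psi_\rho(\cdot-d)-\psi_\rho(\cdot+d)$, with $c$ so small that $\|g\|_1\le1/16$. Let $g_\pm$ be the positive and negative parts of $g$, and define
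$$P_\pm=\frac{\delta_{\pm d}+g_\mp}{1+\|g\|_1/2}.$$
Their Fourier transforms agree on $[-\rho,\rho]$.

For denoising, draw all pixels independently from $P_+$, or all from $P_-$. For compressive sensing, do so on the set $U$ of Lemma 2, add the background, and condition on (2). By Lemma 1(i) or Lemma 2, the two joint laws of the training set and the test input are within total variation distance $1/4$.

Consider one of these pixels, with estimate $a$. Under the first distribution, $\mathbb P(x_t\ne d)\le1/16$. By Markov's inequality, the posterior given $y$ puts mass at least $3/4$ on $d$, except with probability $1/4$. When it does, the conditional excess risk of $a$ is at least $|a-d|/2$. The same holds for the second distribution with $-d$.

The two excess risks at this pixel therefore sum to at least
$$\frac d2\Big(\mathbb P_+(a\le0)+\mathbb P_-(a>0)-\frac12\Big)\ge\frac d8.$$
This applies to a constant fraction of the pixels. ∎

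### E.2 Signed sums of pixels are not determined by any mask

Let $\eta=(1-\mu)/2$. For a set $S$ of at most $\mu n$ frequencies, let $A$ be the complex $n\times n$ projection onto the frequencies outside $S$. Its diagonal entries are at least $2\eta$, and its columns have norm at most one. Throughout, $n$ is large in terms of $\mu$.

**Lemma 3.** *There is an integer $n_1\ge n/(\log n)^C$, not depending on $S$, such that every $k\in\{0,\pm1\}^n$ supported on $\{0,\dots,n_1-1\}$ with $s\ge1$ nonzero entries satisfies*
$$\|Ak\|^2\ge\eta\,(es)^{-1/\eta}.$$

*Proof.* For uniform $j\in\mathbb Z_n$, and with $\pi$ running over primes,
$$\mathbb E\log\gcd(j,n)\le\sum_{\pi\mid n}\frac{\log\pi}{\pi-1}\le C\log\log n.$$
Here the primes up to $\log n$ are handled by Mertens' estimate, and the larger ones contribute at most two. By Markov's inequality, the set $G=\{j:\gcd(j,n)\le b\}$ with $b=(\log n)^{C/\eta}$ has at least $(1-\eta)n$ elements.

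Let $\zeta=e^{-2\pi i/n}$ and $k(z)=\sum_tk_tz^t$. For $j\in G$, the root of unity $\zeta^j$ has order $d\ge n/b$. Its algebraic degree is
$$\varphi(d)\ge\frac d{1+\log_2d}\ge n_1:=\Big\lfloor\frac n{b(1+\log_2n)}\Big\rfloor.$$
Since $\deg k<n_1$, we have $k(\zeta^j)\ne0$. The product $\prod_{j\in G}k(\zeta^j)$ is an algebraic integer fixed by the Galois group. It is therefore a nonzero integer and has modulus at least one.

By Parseval's identity, $\sum_j|k(\zeta^j)|^2=ns$. The inequality of arithmetic and geometric means gives
$$\prod_{j\in G\cap S}|k(\zeta^j)|^2\le(es)^n.$$
The set $G\setminus S$ has at least $\eta n$ elements, so the geometric mean of $|k(\zeta^j)|^2$ over it is at least $(es)^{-1/\eta}$. The same holds for the arithmetic mean. Since $\|Ak\|^2=\frac1n\sum_{j\notin S}|k(\zeta^j)|^2$, the lemma follows. ∎

This bound deteriorates for long sums. On a sparse random set of pixels, however, long sums split into short, nearly orthogonal ones. Set
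$$L=\lceil\log(nN)\rceil,\qquad\gamma=\frac{\eta(eL)^{-1/\eta}}{2L},\qquad\alpha=\frac{c_0\gamma}L,\qquad\theta=\frac{\alpha^2}{e^3},$$
where $c_0$ is a small absolute constant. Let $U$ contain each of the first $n_1$ pixels independently with probability $\theta$.

Call two distinct pixels *neighbors* if $|A_{tt'}|>\alpha$. Each pixel has at most $\alpha^{-2}$ neighbors. A point of $U$ is *isolated* if it has no neighbor in $U$.

**Lemma 4.** *For each $S$, the following holds with probability at least $1-2ne^{-2L}$. Every real vector $k$ that is supported on $U$, and has entries in $\{0,\pm1\}$ at all non-isolated points, satisfies $\|Ak\|^2\ge\gamma\|k\|^2$.*

In this case we call $U$ *good* for $S$.

*Proof.* There are at most $n(e\alpha^{-2})^L$ connected sets of $L$ pixels. Thus all connected components of $U$ have fewer than $L$ points, except with probability $n(e\theta\alpha^{-2})^L=ne^{-2L}$.

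We use the following bound, obtained by combining Propositions 6–8 of [Tro08]. If $H$ is Hermitian with zero diagonal, $Q$ keeps each coordinate independently with probability $\theta$, and $r\ge2\log n\ge4$, then
$$(\mathbb E\|QHQ\|^r)^{1/r}\le C\Big(r\max_{t,t'}|H_{tt'}|+\sqrt{r\theta}\,\max_t\|He_t\|+\theta\|H\|\Big)$$
with an absolute constant $C$. Restricting $Q$ to the first $n_1$ pixels only decreases the left side.

Let $H$ consist of the off-diagonal entries of $A$ with modulus at most $\alpha$. The absolute row sums of $A-H$ are at most $1+1/\alpha$, so $\|H\|\le2+1/\alpha$. With $r=2L$, the right side above is at most $CL\alpha$. For small $c_0$, it follows that $\|QHQ\|\le\gamma/2$, except with probability $e^{-2L}$.

On both events, write $k=\sum_ik^{(i)}$ according to the components of $U$. Each part satisfies $\|Ak^{(i)}\|^2\ge2\gamma\|k^{(i)}\|^2$. For isolated points this follows from $A_{tt}\ge2\eta$, and otherwise from Lemma 3. The matrix $A-H$ has no entries between different components, so
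$$k^*Ak=k^*Hk+\sum_ik^{(i)*}(A-H)k^{(i)}\ge\Big(2\gamma-\frac\gamma2-\frac\gamma2\Big)\|k\|^2.$$
Since $A$ is a projection, $k^*Ak=\|Ak\|^2$. ∎

### E.3 Arbitrary masks

**Two distributions.** Under $P_0$, let all $2n$ real coordinates be independent standard Gaussians, and let $u_t$ be the real part of pixel $t$. With $\Omega^2=4L/\gamma$, define
$$\frac{dP_\pm}{dP_0}=\prod_{t\in U}(1\pm\sin\Omega u_t).$$
The sine is odd, so the moduli of the coordinates have the same law as under $P_0$. They are all at most $2\sqrt L$, except with probability $4ne^{-2L}$. Our signal distributions are $P_\pm$ conditioned on this event. At the end we divide the signals by $2\sqrt L$, which puts their entries in $[-1,1]$ and divides the risks by the same factor.

**The measurements look Gaussian.** We argue as in the smoothing bound for lattices [MR07]. Expand
$$\frac{dP_\pm}{dP_0}=\sum_{k\in\{0,\pm1\}^U}c_ke^{i\Omega\langle k,u\rangle},\qquad|c_k|=2^{-\|k\|^2},$$
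where the term $k=0$ equals one. Under $P_0$, given the frequencies in a set $S$, the variable $\langle k,u\rangle$ is Gaussian with variance $\|Ak\|^2$. If $U$ is good for $S$, the likelihood ratio of these measurements therefore differs from one by at most
$$\sum_{k\ne0}2^{-\|k\|^2}e^{-\gamma\Omega^2\|k\|^2/2}\le(1+e^{-2L})^n-1\le2ne^{-2L}.\tag{8}$$
We apply this to the set $S\cup S'$ of each training pair.

For the test input $y$ with mask $S$, suppose that $U$ is good and $t$ is isolated. Given $(y,u_t)$, the variance of $\langle k,u\rangle$ is $\min_{\lambda\in\mathbb R}\|A(k+\lambda e_t)\|^2$. If $k_t=0$, this is at least $\gamma\|k\|^2$ by Lemma 4. Repeating (8) without the factor for pixel $t$ shows that $(y,u_t)$ is within $4ne^{-2L}$ of its law under $(1\pm\sin\Omega u_t)\,dP_0$.

In the expectation of a quantity bounded by one, we may thus make three replacements:

- remove the conditioning;
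- draw the training set from $P_0$;
- when $U$ is good for the test mask and $t$ is isolated, draw $(y,u_t)$ from $(1\pm\sin\Omega u_t)\,dP_0$.

The total error has a bound that does not depend on the algorithm and whose average over $U$ is at most $CnNe^{-2L}\le Ce^{-L}$.

**The optimal estimates differ.** Under $P_0$, we have $u_t\mid y\sim\mathcal N(m,s^2)$, where $s^2=A_{tt}\in[2\eta,1]$ and $m$ is a centered Gaussian given the mask. Consider
$$r_\pm(a)=\mathbb E_0\big[|a-u_t|\,(1\pm\sin\Omega u_t)\,\big|\,y\big].$$
With $Z$ standard Gaussian, differentiation gives
$$r_\pm'(m)=\mp\cos(\Omega m)\,\mathbb E\sin(\Omega s|Z|),\qquad0\le r_\pm''\le2/s.$$
Integration by parts shows that $\lambda\,\mathbb E\sin(\lambda|Z|)\to\sqrt{2/\pi}$ as $\lambda\to\infty$. Hence $\mathbb E\sin(\Omega s|Z|)\ge1/(2\Omega s)$ for large $n$.

The event $\cos(\Omega m)\ge1/2$ has probability at least $1/6$, because $|m|$ is zero or has a nonincreasing density. On this event, with $v=1/(16\Omega)$,
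$$r_+'\le-\frac1{8\Omega}\ \text{ on }(-\infty,m+v],\qquad r_-'\ge\frac1{8\Omega}\ \text{ on }[m-v,\infty).$$
Let $a$ be the estimate of $u_t$ returned by the algorithm. If $a\le m$, replacing it by $a+v$ lowers $r_+$ by at least $1/(128\Omega^2)$. If $a>m$, replacing it by $a-v$ lowers $r_-$ by the same amount.

Make the first modification under $P_+$ and the second under $P_-$, whenever $U$ is good for the test mask, $t$ is isolated, and $\cos(\Omega m)\ge1/2$. The modified estimators have risk at least $R^*$, so the improvements are lower bounds on the excess risks. Each modification changes the loss by at most $v\le1$, so the three replacements apply. Afterwards, $(a,y)$ is integrated against the same law for both signs, and one of the two cases always occurs.

**Conclusion of the proof.** Each of the first $n_1$ pixels is an isolated point of $U$ with probability at least $\theta(1-\theta\alpha^{-2})\ge\theta/2$. For each $U$, we have obtained a lower bound on the sum of the two excess risks that does not depend on the algorithm. Its average over $U$ is at least
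$$c\,\frac{n_1}n\,\frac\theta{\Omega^2}-Ce^{-L}.$$
The factors $n_1/n$, $\theta$, and $\Omega^{-2}$ are each at least $L^{-C}$, so the second term is negligible for large $n$. Fixing a set $U$ that attains the average and rescaling by $2\sqrt L$ concludes the proof of Theorem 3. ∎
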